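# Non-clairvoyant Speed Scaling and Power Capping Are Equivalent up to Constant Factors for Superlinear Power Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic non-clairvoyant scheduling in a system whose power is a convex function of the vector of processing rates. The function may describe any number of machines or shared resources. We assume that speeding up all jobs by a factor $\lambda$ multiplies the power by at least $\lambda^\alpha$, for a fixed $\alpha>1$. We prove that, allowing constant speedup, the following are equivalent: weighted flow time plus energy has an $O(1)$-competitive algorithm; it has one whose power never exceeds the total weight of active jobs; and weighted flow time has an $O(1)$-competitive algorithm under every fixed power cap, with constants independent of the cap. The reductions use the given algorithm as a black box. They yield a non-clairvoyant counterpart of the single-processor transformation LLB of Chan, Lam and Lee. They also yield new algorithms for polytope scheduling with a common scalable speed, and for unrelated machines that share a power cap. Without the growth assumption, passing from caps to energy loses a logarithmic factor, which is necessary in general. Passing from energy to caps cannot in general preserve $(1+\epsilon)$-speedup.

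## 1 Introduction

A system with *dynamic speed scaling* can trade energy for response time. There are two ways to control this tradeoff. One is to put a price on energy and minimize weighted flow time plus energy, as proposed by Albers and Fujiwara [1]. The other is to impose a *power cap* and minimize weighted flow time alone. When the whole system runs at one common speed, a cap simply fixes that speed, and the second problem is classical flow time scheduling. This paper asks whether the two problems really differ for a *non-clairvoyant* scheduler, which learns the size of a job only on completing it.

**Scheduling for flow plus energy.** Most algorithms for flow plus energy follow one recipe (see the discussion in [9]). They take a job selection policy that works at fixed speed, and set the power to the rate at which flow time accrues. This was done for a single processor in the clairvoyant setting [2, 3, 14] and in the non-clairvoyant setting [5, 6], for broadcast scheduling [16], and for unrelated machines [12]. Each case required its own analysis. We know of no theorem that derives an online guarantee for flow plus energy from the mere existence of a good fixed-speed algorithm, or conversely. Offline and without release times, Megow and Verschae [15] reduce speed scaling on one machine to a fixed-speed problem with a different objective.

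The closest earlier work is that of Chan, Lam and Lee [6]. They consider the speed scaling policy AJW, under which the power equals the total weight of active jobs. Their non-clairvoyant algorithm WLAPS follows AJW and is $8\alpha^2$-competitive on a processor with power $s^\alpha$. They also give a transformation, LLB, that makes *any* single-processor algorithm follow AJW at no more than twice its cost. LLB falls behind the algorithm it simulates, and it needs the job sizes to continue the simulation. It therefore does not tell us whether a non-clairvoyant scheduler loses anything by committing to AJW.

**Scheduling at fixed speed or fixed power.** Fixed-speed results now go far beyond one machine. In the polytope scheduling problem of Im, Kulkarni and Munagala [11], the vector of processing rates must lie in a packing polytope. Jäger, Lindermayr and Zondervan [13] give $O(1)$-speed $O(1)$-competitive non-clairvoyant algorithms for several large classes of polytopes, and they show that this is impossible in general. Less is known when machines have individual speeds and share a power cap. Vaze and Nair [18] obtain a constant ratio for unit-weight jobs on identical servers with power $s^\alpha$.

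**Our contribution.** We allow the power $P(x)$ to be a convex function of the rate vector $x$. Suppose that $P(\lambda x)\ge\lambda^\alpha P(x)$ for all $\lambda\ge1$ and a fixed $\alpha>1$. For deterministic non-clairvoyant algorithms with $O(1)$ speedup, we prove that the following are equivalent (Theorem 1).

(a) Some algorithm is $O(1)$-competitive for weighted flow plus energy.

(b) Some algorithm as in (a) never uses more power than the total weight of its active jobs.

(c) Under every power cap, some algorithm is $O(1)$-competitive for weighted flow, with constants independent of the cap.

The reductions assume nothing about how the given algorithm works or how it was analyzed. Their losses do not depend on the number of jobs, machines or resources. The implication from (a) to (b) is a non-clairvoyant counterpart of LLB. The implication from (c) to (a) makes a new analysis unnecessary when energy is added to a fixed-speed problem. The implication from (a) to (c) turns a price on energy into a limit that holds at every instant.

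**Implications for particular systems.** Table 1 lists consequences in both directions. To our knowledge, the marked entries were not known.

**Table 1.** Deterministic non-clairvoyant results for fixed $\alpha>1$. In the first three rows the system has one common speed $s$ and power $s^\alpha$, and the new bounds need no speedup. In the last row each machine has its own strictly convex power function $f_i$, with $f_i(s)/s^\alpha$ non-decreasing.

| System | Weighted flow under a cap | Weighted flow plus energy |
|---|---|---|
| Support-submodular polytopes (e.g., polymatroids) | $(1+\epsilon)$-speed $O(1/\epsilon^2)$ [13] | $O(1)$ **(new)** |
| Matching polytopes | $(2+\epsilon)$-speed $O(1/\epsilon^2)$ [13] | $O(1)$ **(new)** |
| $D$ packing constraints | $O(\log D)$-speed $4$ [13] | best ratio is $(\log D)^{\Theta(1)}$ **(new)** |
| Unrelated machines | $O(1)$-speedup $O(1)$ **(new)** | $(1+\epsilon)$-speedup $O(1/\epsilon^2)$ [12] |

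**Limits of the equivalence.** If $P$ is only convex, (c) still gives an $O(1)$-speedup algorithm for flow plus energy. Its ratio is $O(1+\log W)$, where $W$ is the total weight divided by the smallest weight, and this is tight. We also give a system in which (a) holds without speedup, while (c) needs speedup at least $9/8$. We do not know whether $(1+\epsilon)$-speedup can be preserved in the direction from caps to energy. Our constants are large, and on a single processor they do not improve those of WLAPS.

## 2 Definitions and Notations

**Systems.** A *system* consists of a set of possible jobs and a power function $P$. This function maps each finitely supported vector $x\ge0$ of processing rates to $P(x)\in[0,\infty]$. It is convex and non-decreasing, and $P(0)=0$. For every finite set of jobs and every $y>0$, we assume that the rate vectors on these jobs with $P(x)\le y$ form a compact set containing a strictly positive vector. The value $\infty$ expresses hard constraints such as maximum speeds.

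The system is *$\alpha$-superlinear* if $P(\lambda x)\ge\lambda^\alpha P(x)$ for all $\lambda\ge1$. By convexity every system is 1-superlinear. For $\alpha>1$ we write $\beta=\alpha/(\alpha-1)$.

**Flow and energy.** An instance is a finite set of jobs, each with a release time $r_j\ge0$, a weight $w_j>0$ and a size $p_j>0$. A schedule $x$ gives measurable rates $x_j(t)$ to released jobs. A job is *active* from its release until it has received $p_j$ units of work. We write $F(x,T)$ for the integral of the active weight over $[0,T)$, and $E(x,T)=\int_0^TP(x(t))\,dt$. The *cost* of $x$ is $F(x,\infty)+E(x,\infty)$. With *$\sigma$-speedup*, rates $x$ require only power $P(x/\sigma)$.

All algorithms in this paper are deterministic and non-clairvoyant. They learn the identity and weight of a job at its release, and its size at its completion. For $\sigma,c\ge1$, an algorithm is *$(\sigma,c)$-competitive* if on every instance its cost with $\sigma$-speedup is at most $c$ times the cost of any schedule without speedup. It is *AJW-bounded* if its power, computed with its speedup, never exceeds its active weight.

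**Power caps.** For $y>0$, the *capped system* $P^y$ has power $0$ where $P(x)\le y$ and power $\infty$ elsewhere. Minimizing cost in $P^y$ means minimizing weighted flow under the cap $y$. Define
$$\|z\|_y=\inf\{\lambda>0: P(z/\lambda)\le y\}.$$
This is the time needed to do the work $z$ under the cap $y$. It is monotone, positively homogeneous and subadditive, and we call it a norm. A capped system $P^y$ is $\alpha$-superlinear for every $\alpha$, and all its norms equal $\|\cdot\|_y$. Convexity and $\alpha$-superlinearity give, respectively,
$$P(x)\le y\|x\|_y\quad\text{if }\|x\|_y\le1,\tag{1}$$
$$\|x\|_y\le\max\{1,(P(x)/y)^{1/\alpha}\}.\tag{2}$$

**Plans.** Fix a norm $\|\cdot\|$. We compare algorithms with solutions that work instantaneously. A *plan* $\Pi$ is a finite collection of *batches* $(t,z)$, where $t$ is a time and $z\ne0$ is a vector of work. The *credit* $z_j(u)$ of job $j$ at time $u$ is the sum of $z_j$ over the batches with $r_j\le t\le u$. Job $j$ is *pending* at $u$ if $r_j\le u$ and $z_j(u)<p_j$. A plan need not finish every job. Its *length* $L(\Pi)$ is the sum of the norms of its batches, and $F(\Pi,T)$ is the integral of its pending weight over $[0,T)$.

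**Lemma 1.** *Take finitely many disjoint intervals $[s,t)$, and postpone every release in such an interval to its endpoint $t$. For every plan $\Pi$ there is a plan for the new instance, of length at most $2L(\Pi)$, in which a job is pending only when it is pending in $\Pi$.*

*Proof.* For each interval $[s,t)$, add at time $t$ the sum of the batches in $[s,t)$. From its new release on, every job has at least its old credit. □

**Overview of analysis.** Our main result is as follows.

**Theorem 1.** *Let $P$ be $\alpha$-superlinear with $\alpha>1$.*

(i) *If every capped system $P^y$ has a $(\sigma,c)$-competitive algorithm, then $P$ has an AJW-bounded $(O(c\sigma^2),\,O(c\sigma^2+\beta))$-competitive algorithm.*

(ii) *If $P$ has a $(\sigma,c)$-competitive algorithm, then for some $\Gamma=(2c\sigma)^{O(\beta^2)}$, every $P^y$ has a $(\Gamma,\Gamma)$-competitive algorithm, and $P$ has an AJW-bounded one.*

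Both parts pass through one intermediate notion. Consider an algorithm R with a parameter $\theta>0$ whose rates always satisfy $\|x\|\le1$. For $\gamma\ge1$, call R *$\gamma$-robust* for $\|\cdot\|$ if
$$F(\mathrm R,T)\le\gamma\,\bigl(F(\Pi,T)+\theta L(\Pi)\bigr)\tag{3}$$
for every $\theta$, every instance, every plan $\Pi$, and every $T$ such that the active weight of R is at most $\theta$ throughout $[0,T)$. A robust algorithm thus competes with an opponent that has unlimited speed but pays for its work. Section 3 makes any competitive algorithm robust. Section 4 combines robust algorithms into an AJW-bounded one.

## 3 Transformation to a Robust Algorithm

Let A be $(\sigma,c)$-competitive for an $\alpha$-superlinear system with $\alpha>1$. Fix $y$ and write $\|\cdot\|=\|\cdot\|_y$.

The difficulty is that a short overload can make the guarantee of A worthless. A brief stream of tiny heavy jobs may be cheap for a plan, and manageable for A thanks to its speedup, yet arbitrarily expensive for every schedule without speedup. After such a stream, A may behave badly for a long time and still be competitive. Our algorithm GATE prevents this by delaying the jobs that it passes to A.

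We first normalize. Inequality (3) is unchanged when $\theta$ and all weights are scaled together, so we assume $\theta=y$. We also run A on sizes multiplied by $\sigma$ and divide its rates by $\sigma$. Then A uses rates $a(t)$ at power $P(a(t))$, and its cost is at most $c\,G_\sigma(x,\infty)$ for every schedule $x$, where
$$G_\sigma(x,T)=F(x,T)+\int_0^TP(\sigma x(t))\,dt .$$

GATE keeps its own clock, and all times in this section refer to that clock unless we say otherwise. It *admits* jobs to A, which treats admission times as release times. Let $J(s,t]$ be the set of jobs admitted after $s$ and completed by A by time $t$. A *cover* of $(s,t]$ is a plan with all batches in $(s,t]$ such that
$$\sum_{j\in J(s,u]}w_j\max\{0,\,1-z_j(u)/p_j\}\le\theta\qquad\text{for all }u\in(s,t].$$
Let $V(s,t]$ be the infimum length of a cover, and put $V(t)=V(-\infty,t]$.

The value $V(t)$ depends only on completed jobs, so it is known at time $t$. It is a non-decreasing step function that jumps only at completions. It is the value of a convex program, since each batch may be moved forward to a completion time.

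> **GATE(A).** Let $K=16\sigma$. Maintain a *debt*, initially zero. When $V$ jumps by $\Delta$, add $2K\Delta$ to the debt. A positive debt falls at unit rate. Whenever the debt is zero, after accounting for completions at that instant, admit all waiting jobs.
>
> When A asks for rates $a$, run the jobs at rates $a/\max\{1,\|a\|\}$ in real time, and advance the clock at rate $1/\max\{1,\|a\|\}$.

By (2), $\max\{1,\|a\|\}\le1+P(a)/\theta$. Since A uses finite energy, the clock is a continuous, strictly increasing and unbounded function of real time.

**Theorem 2.** *GATE(A) is $\gamma$-robust for $\|\cdot\|_y$ with $\gamma=5\,\bigl(1296\,\sigma(2c\sigma)^\beta\bigr)^\beta$. If $P$ is a capped system, one may take $\beta=1$, so that $\gamma=O(c\sigma^2)$.*

### 3.1 Finite Horizons

We first show that A is competitive on every initial interval. This uses the non-clairvoyance of A.

**Lemma 2.** *Let $b=2(2c\sigma)^\beta$. For every instance, schedule $x$ and time $T$,*
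$$F(\mathrm A,T)+E(\mathrm A,T)\le b\,G_\sigma(x,T).$$

*Proof.* Discard the jobs released at or after $T$. Let $q_j$ be the work that A gives job $j$ by time $T$. If A has not completed $j$ by then, reduce its size to $q_j+\eta$ for a small $\eta>0$. This does not change the behavior of A before $T$.

We build a complete schedule for the new instance. Follow $x$ until $T$, and let $U$ be the set of jobs that $x$ has not completed by $T$ in the original instance. Give $\eta$ units of work to each job of $U$. This takes time and energy $O(\eta)$, and ends at some time $T'$. Then replay A backwards and slowly. With $\lambda=(2c\sigma)^{1/(\alpha-1)}$, at time $T'+\sigma\lambda v$ for $0\le v\le T$, run the jobs of $U$ at rates $a(T-v)/(\sigma\lambda)$.

Job $j\in U$ receives $q_j$ units from the replay by time $T'+\sigma\lambda(T-r_j)$, so it is complete by then. Since $\sum_{j\in U}w_j(T-r_j)\le F(x,T)$, the replay adds weighted flow at most $\sigma\lambda F(x,T)$. It adds to the energy term of $G_\sigma$ at most
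$$\sigma\lambda\int_0^TP(a(t)/\lambda)\,dt\le\sigma\lambda^{1-\alpha}E(\mathrm A,T)=\frac{E(\mathrm A,T)}{2c}.$$
Apply the guarantee of A and let $\eta\to0$. We obtain
$$F(\mathrm A,T)+E(\mathrm A,T)\le c(1+\sigma\lambda)G_\sigma(x,T)+\tfrac12E(\mathrm A,T).$$
The lemma follows because $2c(1+\sigma\lambda)\le4c\sigma\lambda=b$. □

### 3.2 From Plans to Schedules

Call a plan *$\Theta$-light* if its pending weight never exceeds $\Theta$. The next lemma is the core of the proof. It says that if every interval has a short light plan of its own, then any light plan can be slowed to bounded speed. The extra flow is proportional to the length of that plan, however long the horizon is.

**Lemma 3.** *Suppose that the weight released at any single time is at most $\Theta$. Suppose also that for every interval $I=[s,t)$, the jobs released in $I$ have a $\Theta$-light plan of length at most $|I|/K$ with all batches in $I$. Then for every $\Theta$-light plan $\Pi_0$ for the whole instance there is a schedule $x$, possibly leaving jobs unfinished, such that for all $t$ and $T$,*
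$$\|x(t)\|\le\frac{16}K,\qquad\int_0^\infty\|x\|\le4L(\Pi_0),\qquad F(x,T)\le F(\Pi_0,T)+5\Theta K\,L(\Pi_0).$$

*Proof.* We iterate the dyadic stopping rule of Calderón and Zygmund [4]. A dyadic interval has the form $[m2^i,(m+1)2^i)$ with integers $m$ and $i$.

*The tree.* Each node carries a plan, and the root carries $\Pi_0$. The children of a node with plan $\Pi$ are the maximal dyadic intervals $I$ in which the batches of $\Pi$ have total length greater than $2|I|/K$. Each batch lies in exactly one child, and the sizes $|I|$ of the children sum to at most $KL(\Pi)/2$. By maximality, the batches in a child $I$ have total length at most $4|I|/K$.

A child $I$ carries the plan $\Pi_I$ given by the hypothesis. If $I$ contains at most one release time, we take $\Pi_I$ to be empty, which is also $\Theta$-light.

Since $L(\Pi_I)\le|I|/K$, the children of $I$ lie inside $I$ and occupy at most half of it. The tree is therefore finite. Remove from each non-root node $I$ the union of its children. The remaining sets are pairwise disjoint, and the one for $I$ has measure at least $|I|/2$. Summing over non-root nodes, we get
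$$\sum_I|I|\le K\,L(\Pi_0),\qquad\sum_{I\subseteq Z}|I|\le2|Z|\quad\text{for every interval }Z.\tag{4}$$

*The packages.* Assign job $j$ to the deepest node $I$ such that $r_j\in I$ and $\Pi_I$ finishes $j$. If there is none, assign it to the root. For a non-root node $I$ with parent $N$, the *package* of $I$ is the work that the plan of $N$ credits during $I$ to jobs assigned to $N$, omitting any credit beyond a job's size. The package has norm at most $4|I|/K$.

The jobs in the package have total weight at most $2\Theta$. Those released before $I$ are pending in the plan of $N$ just before $I$ begins, so they weigh at most $\Theta$. Those released in $I$ are never finished by $\Pi_I$, as otherwise they would be assigned below $N$. They also weigh at most $\Theta$.

*The schedule.* Let $I^+$ be the interval of size $|I|$ immediately after $I$. We execute the package of $I$ during $I^+$, when all its jobs have been released. At rates of norm $16/K$, this takes time at most $|I|/4$.

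The packages can be executed one at a time, with preemption, provided that for every interval $Z$ those with $I^+\subseteq Z$ need total time at most $|Z|$ [10]. All such nodes $I$ lie in one interval of size $2|Z|$. By (4) their sizes sum to at most $4|Z|$, so the condition holds. This defines $x$ and proves the first bound. The second follows from (4).

*The flow.* Suppose that a job assigned to $N$ is active in $x$ at time $t$. Then either it is pending in the plan of $N$ at $t$, or it belongs to the package of a child $I$ of $N$ with $t\in I\cup I^+$.

The first case contributes at most $F(\Pi_0,T)$ for the root. For any other node $N$ it contributes at most $\Theta|N|$, because $\Pi_N$ finishes the jobs assigned to $N$ inside $N$. The second case contributes at most $2\Theta\cdot2|I|$ for each $I$. Hence $F(x,T)\le F(\Pi_0,T)+5\Theta\sum_I|I|$, and (4) completes the proof. □

### 3.3 Analysis of GATE

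Fix a horizon before which the active weight of GATE, including waiting jobs, is at most $\theta$. Fix also a plan $\Pi$. Convert both to clock time, and call the horizon $T$. The conversion preserves the length of $\Pi$ and does not increase its flow, as the clock never runs faster than real time. Write $F^*=F(\Pi,T)$ and $L^*=L(\Pi)$.

The *admitted instance* consists of the jobs admitted before $T$, released at their admission times.

**Lemma 4.** *The admitted instance satisfies the hypotheses of Lemma 3 with $\Theta=4\theta$.*

*Proof.* Jobs admitted together are active together, so they weigh at most $\theta$. The empty plan therefore serves any interval with at most one admission time. Otherwise, let $s<t$ be the first and last admission times in $I$.

Splitting the batches of a cover of $(-\infty,t]$ at $s$ gives covers of $(-\infty,s]$ and of $(s,t]$. Moreover, the debt is zero at $t$, so all debt added in $(s,t]$ was paid within that interval. Thus
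$$V(s,t]\le V(t)-V(s)\le\frac{t-s}{2K}<\frac{|I|}{2K}.$$
Take a cover of $(s,t]$ of length at most $|I|/(2K)$, and double all its batches.

Consider a job admitted in $I$ that is pending in the doubled plan at time $u$, and put $u'=\min\{u,t\}$. There are three possibilities.

- It was admitted at $s$. Such jobs weigh at most $\theta$.
- It is active in A at $u'$. Such jobs weigh at most $\theta$.
- It lies in $J(s,u']$. The cover then credits it with less than half its size at $u'$, so such jobs weigh at most $2\theta$. □

**Lemma 5.** *For every $\mu\ge1$, the admitted instance has a $2\theta$-light plan $\Pi_0$ such that $F(\Pi_0,T)\le F^*$, $V(t)\le L(\Pi_0)$ for all $t<T$, and*
$$\theta L(\Pi_0)\le2\theta L^*+\mu F^*+\mu^{1-\alpha}E(\mathrm A,T).$$

*Proof.* Apply Lemma 1 to $\Pi$ and the maximal intervals of positive debt. Keep only the jobs admitted before $T$ and the batches before $T$. The resulting plan $\Pi'$ has length at most $2L^*$ and flow at most $F^*$.

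Let $H\subseteq[0,T)$ be the set of times at which the pending weight of $\Pi'$ exceeds $\theta$. Then $|H|\le F^*/\theta$. We obtain $\Pi_0$ by copying A during $H$. In each maximal interval $[h,h')$ of $H$, add a batch at every completion time of A. It contains the work that A has done since the previous such time, or since $h$ for the first one.

We claim that at any time $u<T$, the jobs completed by A but pending in $\Pi_0$ weigh at most $\theta$. This is immediate for $u\notin H$. For $u\in[h,h')$, the added batches finish every job that was admitted at or after $h$ and completed by A by time $u$. The jobs in question were therefore pending in $\Pi'$ just before $h$, when the pending weight was at most $\theta$.

By the claim, the batches of $\Pi_0$ up to any $t<T$ form a cover of $(-\infty,t]$. Adding the jobs active in A shows that the pending weight is at most $2\theta$ before $T$, and it does not change afterwards.

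Finally, (2) implies $\|a\|\le\mu+\mu^{1-\alpha}P(a)/\theta$. The added batches thus have length at most $\int_H\|a\|\le\mu F^*/\theta+\mu^{1-\alpha}E(\mathrm A,T)/\theta$. □

*Proof of Theorem 2.* Let $\mu=(648\,b\sigma)^{1/(\alpha-1)}$, take $\Pi_0$ from Lemma 5, and put $G=F(\mathrm A,T)+E(\mathrm A,T)$. Then
$$\theta L(\Pi_0)\le2\mu(F^*+\theta L^*)+\frac{G}{648\,b\sigma}.\tag{5}$$
Lemmas 3 and 4 give a schedule $x$ with $\|\sigma x\|\le1$ and $F(x,T)\le F^*+320\,\sigma\theta L(\Pi_0)$. By (1), $\int P(\sigma x)\le4\sigma\theta L(\Pi_0)$. Lemma 2 now yields
$$G\le b\,\bigl(F^*+324\,\sigma\theta L(\Pi_0)\bigr).$$
Substituting (5) gives $G\le1298\,b\sigma\mu\,(F^*+\theta L^*)$.

The weighted flow of GATE in real time has three parts.

- Admitted jobs contribute $F(\mathrm A,T)$ in clock time.
- Waiting jobs contribute at most $2K\theta L(\Pi_0)=32\sigma\theta L(\Pi_0)$ in clock time, since the total debt added before $T$ is at most $2KL(\Pi_0)$.
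- Slowing the clock adds at most $E(\mathrm A,T)/\theta$ units of real time, and hence weighted flow at most $E(\mathrm A,T)$.

By (5), the total is at most
$$2G+64\sigma\mu(F^*+\theta L^*)\le5\cdot648\,b\sigma\mu\,(F^*+\theta L^*).$$
Since $648\,b\sigma\mu=(648\,b\sigma)^\beta$, this is (3) with the stated $\gamma$. For a capped system the bound holds for every $\alpha$, and GATE does not depend on $\alpha$, so we may let $\beta\to1$. □

## 4 Non-clairvoyant Transformation to AJW

Suppose that every norm $\|\cdot\|_y$ of a system $P$ has a $\gamma$-robust algorithm. We use one copy for each scale of the active weight and run only the top two. As in LAPS [7] and WLAPS [6], this serves recently released jobs that make up a constant fraction of the active weight. All times are now real times.

Let $w_{\mathrm a}(t)$ be the active weight of our algorithm, after all releases and completions at $t$. Its *level* is $\kappa(t)=\lceil\log_2w_{\mathrm a}(t)\rceil$, or $-\infty$ when no job is active. For an integer $k$, a *$k$-session* is a maximal interval on which $\kappa(t)\ge k$.

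> **LAYER.** Let $M=32\gamma$. Each $k$-session has its own copy of the robust algorithm for $\|\cdot\|_{2^{k-1}}$, with $\theta=2^k$. The copy runs while the level is $k$ or $k+1$. Otherwise its clock is stopped, and it is discarded when the session ends.
>
> Whenever the level is exactly $k$, hand to this copy every active job released in the session that it does not yet hold. The size of such a job in the copy is its unknown remaining work divided by $M$. Process every job at $M$ times the rate that a running copy gives it.

**Theorem 3.** *With $64\gamma$-speedup, LAYER is AJW-bounded and $\max\{16\gamma,2B\}$-competitive. Here $B=\beta$ if $P$ is $\alpha$-superlinear with $\alpha>1$. For any system one may take $B=1+\frac12\log_2W$, where $W=\sum_jw_j/\min_jw_j$.*

A job handed to a copy is handed to no other until that copy is discarded. Indeed, a lower copy receives jobs only after the session has ended, and any later session of a higher level begins after the job's release. Each copy therefore sees an ordinary instance, cut off at some horizon.

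**Lemma 6.** *The active weight in the copy of a $k$-session never exceeds $2^k$. At every time $t$, the two running copies together hold weight at least $w_{\mathrm a}(t)/2$.*

*Proof.* The active jobs of the copy were all active at the last time it received a job, when the level was $k$. This proves the first statement.

Let $\kappa(t)=k$. The top copy holds all active jobs released in the current $k$-session. Consider an active job released earlier, but within the current $(k-1)$-session. Just before the $k$-session began, the level was exactly $k-1$, so the second copy holds this job. All other active jobs were active just before the $(k-1)$-session began. They weigh at most $2^{k-2}<w_{\mathrm a}(t)/2$. □

Fix a finite horizon $T$, and cut all sessions off at $T$. Fix also a schedule $x^*$ of finite cost, with active weight $w_{\mathrm o}(t)$. For a session $S$, let $S^\circ\subseteq S$ be the set of times at which its copy runs, and let $F_S$ be the weighted flow of the copy on its own clock.

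**Lemma 7.** *For every $k$-session $S$,*
$$F_S\le\gamma\int_{S^\circ}w_{\mathrm o}(t)\,dt+\frac{2\gamma}M\int_S2^k\,\|x^*(t)\|_{2^{k-1}}\,dt .$$

*Proof.* Consider the jobs released in $S$, with sizes $p_j/M$. At each completion time of $x^*$ in $S$, form a batch from the work that $x^*$ has done on them since the previous such time, or since the start of $S$, divided by $M$. This plan has length at most $\frac1M\int_S\|x^*\|_{2^{k-1}}$. During $S$, a job is pending in it only when the job is active in $x^*$.

A job is handed to the copy, if at all, either at its release or at the end of the $(k+1)$-session containing its release. Apply Lemma 1 to the $(k+1)$-sessions in $S$. Drop the jobs that are not handed over, and reduce the other sizes to those seen by the copy. Finally, move all batches to the clock of the copy. This map is non-decreasing, so no credit is lost.

The resulting plan has at most twice the original length, and flow at most $\int_{S^\circ}w_{\mathrm o}$. By Lemma 6 we may apply (3) with $\theta=2^k$. □

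*Proof of Theorem 3.* At level $k$, let $x'$ and $x''$ be the rates of the two running copies. With $2M$-speedup, LAYER uses power
$$P\Bigl(\frac{x'+x''}2\Bigr)\le\frac{2^{k-1}+2^{k-2}}2<w_{\mathrm a}(t).$$
So it is AJW-bounded, and its cost is at most twice its weighted flow.

Sum Lemma 7 over the sessions whose copies receive a job. Those containing a given time $t$ have distinct indices $k\le\kappa(t)$. Put $\pi=P(x^*(t))$. We claim that
$$\sum_k2^k\,\|x^*(t)\|_{2^{k-1}}\le4w_{\mathrm a}(t)+4B\pi.\tag{6}$$
By (2), a term with $2^{k-1}\ge\pi$ is at most $2^k$, and these terms sum to at most $2^{\kappa(t)+1}\le4w_{\mathrm a}(t)$. Any other term is at most $2\pi(2^{k-1}/\pi)^{1-1/\alpha}$. For $\alpha>1$ these sum to at most $2\pi/(1-2^{-1/\beta})\le4\beta\pi$. In an arbitrary system each is at most $2\pi$, and the level takes at most $2+\log_2W$ finite values. This proves (6).

Write $F=F(\mathrm{LAYER},T)$, which is finite. At most two copies run at a time, so Lemma 6 and (6) give
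$$\frac F2\le\sum_SF_S\le2\gamma F(x^*,T)+\frac{8\gamma}M\bigl(F+B\,E(x^*,T)\bigr).$$
With $M=32\gamma$ this becomes $F\le8\gamma F(x^*,T)+B\,E(x^*,T)$. Let $T\to\infty$. The weighted flow stays finite, so every job completes, and the ratio follows. □

*Proof of Theorem 1.* For (i), apply Theorem 2 to each capped system $P^y$. This gives an $O(c\sigma^2)$-robust algorithm for each norm of $P$. Then apply Theorem 3 to $P$.

For (ii), Theorem 2 applied to $P$ gives a $(2c\sigma)^{O(\beta^2)}$-robust algorithm for each norm $\|\cdot\|_y$. Apply Theorem 3 to $P$, and also to each $P^y$, all of whose norms equal $\|\cdot\|_y$. □

## 5 Applications and Lower Bounds

### 5.1 A Common Scalable Speed

Let $Q$ be a downward-closed convex region of rates available at unit speed, satisfying the compactness and positivity assumptions of Section 2. At speed $s$ the region is $sQ$ and the power is $h(s)$. We assume that $h$ is convex, lower semicontinuous, finite near $0$ and not identically zero, and that $h(0)=0$. It may be infinite beyond a maximum speed.

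**Corollary 1.** *Fix $\alpha>1$ and let $h(s)/s^\alpha$ be non-decreasing. Weighted flow plus energy has an $O(1)$-speedup $O(1)$-competitive algorithm if and only if weighted flow on $Q$ has an $O(1)$-speed $O(1)$-competitive algorithm. For $h(s)=s^\alpha$, the algorithm for flow plus energy needs no speedup.*

*Proof.* Every set $\{P\le y\}$ is a positive multiple of $Q$. Each capped problem is thus the fixed-speed problem with rescaled sizes, and Theorem 1 applies. For $h(s)=s^\alpha$, giving up a $\sigma$-speedup multiplies the cost by at most $\sigma^\alpha$. □

With the algorithms of [13] quoted in Table 1, this gives the first two rows of the table. For $D$ packing constraints, [13, Theorem 3] gives an $O(\log D)$-speed 4-competitive algorithm. Theorem 1(i) then gives ratio $O(\log^{2\alpha+2}D)$ for power $s^\alpha$, without speedup.

The same theorem of [13] shows that any $\sigma$-speed $c$-competitive algorithm has $c\sigma^2=\Omega(\log D)$. By Theorem 1(ii), a ratio $c$ for flow plus energy therefore requires $(2c)^{O(\beta^2)}=\Omega(\log D)$. This completes the third row.

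### 5.2 Unrelated Machines under a Shared Cap

Machine $i$ at speed $s$ uses power $f_i(s)$ and processes job $j$ at rate $\ell_{ij}s$. Jobs may migrate, and each job can run on some machine. As is usual in polytope scheduling, rates and power are averaged over arbitrarily fast time sharing. Thus $P(x)$ is the minimum of $\sum_{i,j}v_{ij}f_i(s_{ij})$ over $v,s\ge0$ subject to
$$\sum_iv_{ij}\le1,\qquad\sum_jv_{ij}\le1,\qquad x_j\le\sum_i\ell_{ij}v_{ij}s_{ij}.$$

**Corollary 2.** *Let each $f_i:[0,\infty)\to[0,\infty)$ be strictly convex, with $f_i(0)=0$ and $f_i(s)/s^\alpha$ non-decreasing for some $\alpha>1$. Under any cap on the total power, weighted flow has a $(\Gamma,\Gamma)$-competitive algorithm, where $\Gamma=2^{O(\beta^2)}$ depends only on $\alpha$.*

*Proof.* The program is convex in the variables $v_{ij}$ and $v_{ij}s_{ij}$, so $P$ is convex. Dividing all speeds by $\lambda\ge1$ divides the power by at least $\lambda^\alpha$, so $P$ is $\alpha$-superlinear. By [12, Theorem 1.2], weighted flow plus energy on unrelated machines with strictly convex power functions has a $(1+\epsilon,O(1/\epsilon^2))$-competitive algorithm. Fix $\epsilon$ and apply Theorem 1(ii). □

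### 5.3 Lower Bounds

The first example shows that Theorem 1(i) fails for $\alpha=1$, and that the term $\log W$ in Theorem 3 is tight at constant speedup. It follows the idea of the makespan lower bound for related machines of Shmoys, Wein and Williamson [17].

**Theorem 4.** *For every $n=4^m$ there is a system in which every cap has a $(2,O(1))$-competitive algorithm, but every $\sigma$-speedup algorithm for flow plus energy has ratio $\Omega(\log n/\sigma)$ on $n$ unit-weight jobs.*

*Proof.* Let $P(x)=\max_{S\ne\emptyset}\sum_{j\in S}x_j/\sqrt{|S|}$. The set $\{P\le y\}$ is the rate region of related machines with speeds $y(\sqrt i-\sqrt{i-1})$. So [12, Theorem 1.1], the fixed-speed version of the result quoted above, handles every cap.

Release all jobs at time 0. While $i$ jobs are active, declare complete the first one to have received work $1/\sqrt i$. The resulting size vector $p$ has $P(p)\le2$. Doing all the work in time $1/n$ therefore costs at most 3.

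For $k=1,4,\dots,n/4$, consider the period in which the number of active jobs falls from $4k$ to $k$. At its start every active job has received at most $1/\sqrt{4k}$. During it, $k$ jobs of size at least $1/\sqrt{2k}$ complete, which takes more than $\sqrt k/5$ units of work. The total rate in the period is at most $2\sqrt k\,P(x)$. Each of these $m$ periods thus uses energy at least $1/(10\sigma)$. □

The second example shows that Theorem 1(ii) must lose a constant factor in speedup. It repeats a choice that the scheduler must make too early, as in lower bounds for restricted assignment [8].

**Theorem 5.** *There is a 2-superlinear system $P$ with a $(1,128)$-competitive algorithm such that $P^1$ has no $(\sigma,c)$-competitive algorithm for any $\sigma<9/8$ and any $c$.*

*Proof.* For each round $i\ge0$ there are two long jobs $a_i,b_i$ and a supply of short jobs, each *compatible* with one or both of them. At unit speed the system runs one job, or a long job paired with a compatible short job, each at rate 1. Let $\|z\|$ be the time needed for work $z$, and let $P(x)=\|x\|^2$.

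We have $\frac12\sum_jx_j\le\|x\|\le\sum_jx_j$. WLAPS is 32-competitive on a single processor with power $s^2$ [6], so it is 128-competitive for $P$.

Now impose the cap 1 and play $N$ rounds with unit weights. At time $2i$ release $a_i$ and $b_i$, of size 1. During $[2i,2i+2)$ release a short job of size $1/N^2$ every $1/N^2$ time units. Those in the first half are compatible with both long jobs.

In each unit interval, decompose the algorithm's work into single and paired runs whose total duration at unit speed is at most $\sigma$. In the first half of round $i$, one long job, say $b_i$, receives at most $1/2$ unit of paired work. Make the short jobs of the second half compatible only with $a_i$. An offline schedule pairs $b_i$ with the first half and $a_i$ with the second, for total flow $O(N)$.

The algorithm's total rate is below 3. If it leaves more than $1/4$ unit of first-half short work at some time $2i+1$, then $\Omega(N^2)$ jobs remain active for constant time, and its flow is $\Omega(N^2)$.

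Otherwise, the long jobs of each round receive at most $1+\frac12+\frac14$ units of paired work in all. By time $2i$ the algorithm has then done at most $2\sigma i+\frac74i$ of the $4i$ units released in the first $i$ rounds. Its backlog is at least $(\frac94-2\sigma)i$. All sizes are at most 1 and the total rate is bounded, so its flow is again $\Omega(N^2)$. □
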